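\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
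\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Tr}{Tr}

\title[Determinantal coresets via independent dipoles]{Determinantal coresets via independent dipoles:\\ convex order, suprema, and concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Determinantal point processes (DPPs) give small coresets because their linear statistics have small variance. A coreset, however, must be accurate for all queries at once. Existing guarantees pass from one query to many by a union bound, which confines them to classes with few parameters. We prove a comparison theorem that removes this restriction. To a Hermitian kernel $K$ we attach a Poisson sum of \emph{independent dipoles} $\delta_x-\delta_y$, drawn at rate $\frac12|K(x,y)|^2$, which has exactly the covariance of the DPP. We show that \emph{every Hermitian DPP on $n$ points, once centered, is dominated in convex order by $O(\log n)$ times its dipole sum}. Moment bounds for sums of independent vectors, in any norm, therefore transfer to DPPs and keep the variance reduction. We also prove a Talagrand-type inequality with the true variance, for arbitrary bounded classes and all deviation levels. It holds on any Polish space, and only the logarithm of the rank of $K$ is lost. As an application, a DPP that estimates affine functions well is a good coreset for every class whose values and increments have bounded Rademacher complexity, whatever the number of parameters. The proof encodes two independent copies of the DPP by polynomials in one variable per pair of points, and runs a chaining argument on these polynomials through the three lines theorem.
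\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}

Consider a data set $\cX$ of $n$ points in the unit ball of $\RR^d$, a class $\cF$ of real functions on $\cX$, called queries, and the loss
\[
L(f)=\sum_{x\in\cX}f(x),\qquad f\in\cF .
\]
A coreset is a small weighted subset $\cS\subset\cX$ whose loss $L_\cS(f)$ is close to $L(f)$ for all $f\in\cF$ simultaneously. In many learning problems, the complexity of $\cF$ is limited by a norm constraint, while the number of parameters is very large.

\begin{example}[linear prediction]\label{ex:linear}
Let $\psi\in C^2(\RR)$ satisfy $|\psi(0)|,\|\psi'\|_\infty,\|\psi''\|_\infty\le1$, and let
\[
\cF=\{x\mapsto\psi(\ip wx)\ :\ |w|\le B\}.
\]
The choice $\psi(u)=\log(1+\ee^{-u})$ gives logistic regression, with each label absorbed into the sign of its data point. The dimension $d$ may exceed the size of the coreset.
\end{example}

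\begin{example}[wide networks]\label{ex:network}
Let $\cF$ consist of all finite sums $\sum_jc_j\psi(\ip{w_j}x)$ with $\sum_j|c_j|\le1$ and $|w_j|\le B$. For $\psi=\tanh$ these are two-layer networks of unrestricted width.
\end{example}

Tremblay, Barthelm\'e and Amblard \cite{TBA} proposed to draw coresets from a determinantal point process (DPP). Their analysis rests on the inequality of Pemantle and Peres \cite{PP}. That inequality applies to all Lipschitz functionals, suprema included, but it only gives the rate $m^{-1/2}$ of an independent sample of size $m$. The known comparisons of a DPP with the Poisson process of the same intensity \cite{BY} also work at the scale of independent sampling.

Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST} showed that DPPs can do strictly better. Extending a bound of Breuer and Duits \cite{BD}, they proved that a single linear statistic concentrates at the scale of its true variance. For suitable kernels the variance of $n^{-1}L_\cS(f)$ is $O(m^{-1-\delta})$ with $\delta>0$ \cite{BH,BGL}. A union bound then gives coresets of size about $\varepsilon^{-2/(1+\delta)}$, provided that $\cF$ has a fixed linear dimension or a fixed number of Lipschitz parameters. Later work has supplied further kernels with small variance \cite{JK,TGBG,TGG}, and has applied the same union bound to clustering \cite{CMRT}.

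For independent samples one has much more than a union bound. Symmetrization, contraction, Rademacher complexities and Talagrand's inequality \cite{LT,Tal96} treat Examples~\ref{ex:linear} and~\ref{ex:network} with no reference to dimension. We ask whether DPPs admit a theory of this kind \emph{at the scale of their true variance}.

We show that they do, by reducing the question to the independent case. The right object of comparison is a sample of independent \emph{pairs} $(x,y)$, drawn at rate $\frac12|K(x,y)|^2$, in which each pair contributes the increment $f(x)-f(y)$. It has the same covariance as the DPP. Theorem~\ref{t:convex} says that, up to a logarithmic factor, it dominates the DPP for every convex functional. Theorem~\ref{t:tal} is the corresponding tail bound for suprema, and Theorem~\ref{t:coreset} is a coreset guarantee that involves no parameter count. We assume no decay, smoothness or invariance of the kernel.

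Theorem~\ref{t:convex} is analogous to the subgaussian comparison theorem of Talagrand \cite{Tal21}, in the convex order form that van Handel \cite{vH} derived from work of Liu \cite{Liu}. That theorem follows from tail bounds for scalar projections. Ours cannot be deduced from the scalar bounds of \cite{BD,BGST}; see Remark~\ref{r:scalar}. It requires a way of testing a DPP against functions of pairs that are not increments of any query, and this is the main new tool of the paper.

Section~\ref{s:background} fixes notation and defines the dipole sum. Section~\ref{s:results} states the results, and Section~\ref{s:discussion} discusses their limits. The proofs are in Section~\ref{s:appendix}.

\section{Background}\label{s:background}

Throughout, $C$ denotes a universal constant whose value may change from line to line.

\subsection{Determinantal point processes}
Let $\mu$ be a $\sigma$-finite measure on a Polish space $\cX$. When $\cX$ is finite, $\mu$ is the counting measure. A point process $\cS$ is a DPP with kernel $K$ if its correlation functions with respect to $\mu$ are the determinants $\det[K(x_i,x_j)]$; see \cite{HKPV,Lyons}. We work with Hermitian kernels of finite rank $r\ge1$,
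\begin{equation}\label{e:kernel}
K(x,y)=\sum_{i=1}^r\kappa_i\,v_i(x)\overline{v_i(y)},\qquad 0<\kappa_i\le1,
\end{equation}
where the $v_i$ are orthonormal in $L^2(\mu)$. We put $m=\EE|\cS|=\sum_i\kappa_i$. If all $\kappa_i$ equal $1$, then $K$ is a projection. In that case $\cS$ has exactly $r=m$ points, with joint density $|\det[v_i(x_j)]|^2/r!$.

For a bounded measurable function $\varphi$ on $\cX$, scalar or vector-valued, we write
\[
\Lambda(\varphi)=\sum_{x\in\cS}\varphi(x),\qquad \overline\Lambda(\varphi)=\Lambda(\varphi)-\EE\Lambda(\varphi).
\]

\subsection{Coresets}
Let $\cX$ be finite, with $K(x,x)>0$ for all $x$. As in \cite{BGST}, we use the unbiased estimator $L_\cS(f)=\sum_{x\in\cS}f(x)/K(x,x)$. We call $\cS$ an \emph{$\varepsilon$-additive coreset} if
\[
\sup_{f\in\cF}\ \frac1n|L_\cS(f)-L(f)|\le\varepsilon .
\]
If $L(f)\ge cn$ on $\cF$, the relative error is then at most $\varepsilon/c$. For logistic regression one may take $c=\psi(B)$.

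\subsection{Dipoles and linear statistics}
Add an extra point $\partial$ to $\cX$, and extend every test function by $\varphi(\partial)=0$. Write $\nabla\varphi(x,y)=\varphi(x)-\varphi(y)$.

\begin{definition}[dipole sum]
Let $\lambda$ be the finite symmetric measure on $(\cX\cup\{\partial\})^2$ given by
\begin{align*}
\lambda(\de x,\de y)&=\tfrac12|K(x,y)|^2\,\mu(\de x)\mu(\de y)\quad\text{on }\cX^2,\\
\lambda(\de x,\{\partial\})=\lambda(\{\partial\},\de x)&=\tfrac12\sum_{i}\kappa_i(1-\kappa_i)|v_i(x)|^2\,\mu(\de x),
\end{align*}
with no mass at $(\partial,\partial)$. Let $\Pi$ be a Poisson process of intensity $\lambda$. The \emph{dipole sum} of $\varphi$ is
\[
\Delta(\varphi)=\sum_{(x,y)\in\Pi}\big(\varphi(x)-\varphi(y)\big).
\]
The \emph{dipole complexity} of a class $\cG$ of real functions is $W(\cG)=\EE\sup_{g\in\cG}|\Delta(g)|$.
\end{definition}

For a projection kernel the point $\partial$ plays no role. The usual variance formula for DPPs reads
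\begin{equation}\label{e:variance}
\Var\Lambda(g)=\int(\nabla g)^2\,\de\lambda=\Var\Delta(g).
\end{equation}
Since $\lambda$ is symmetric, multiplying the terms of $\Delta$ by independent uniform signs does not change its law. Thus $W(\cG)$ is the Rademacher complexity of the increments of $\cG$, on a Poisson number of i.i.d.\ pairs.

\section{Theoretical results}\label{s:results}

\subsection{Comparison and concentration for linear statistics of DPPs}
Our main result extends \eqref{e:variance}, as an inequality, from quadratic forms to all convex functions.

\begin{theorem}[Convex order]\label{t:convex}
Let $\cS$ be a DPP with a Hermitian kernel on a set $\cX$ of $n$ points. For every $p\ge1$, every $\varphi:\cX\to\RR^p$ and every convex function $\Phi:\RR^p\to\RR$,
\[
\EE\,\Phi\big(\overline\Lambda(\varphi)\big)\le\EE\,\Phi\big(C\log(2n)\,\Delta(\varphi)\big).
\]
\end{theorem}

\begin{remark}
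In particular, for every norm on $\RR^p$ and every $q\ge1$,
\[
\big(\EE\|\overline\Lambda(\varphi)\|^q\big)^{1/q}\le C\log(2n)\,\big(\EE\|\Delta(\varphi)\|^q\big)^{1/q}.
\]
By Strassen's theorem \cite{Str}, Theorem~\ref{t:convex} is equivalent to the existence of a coupling of $\cS$ and $\Pi$ under which $\overline\Lambda(\varphi)=C\log(2n)\,\EE[\Delta(\varphi)\mid\cS]$ for all $\varphi$.
\end{remark}

For bounded functions, the size of the ground set can be replaced by the rank of the kernel, and the logarithm affects only the leading term.

\begin{theorem}[Suprema of linear statistics]\label{t:tal}
Let $\cS$ be a DPP on a Polish space with a Hermitian kernel of rank $r$. Let $\cG$ be a countable class of measurable functions such that $\|g\|_\infty\le b$ and $\Var\Lambda(g)\le\sigma^2$ for all $g\in\cG$. Then, for every $t\ge1$,
\[
\PP\Big(\sup_{g\in\cG}|\overline\Lambda(g)|>C\big(W(\cG)\log(2r)+\sigma\sqrt t+bt\big)\Big)\le\ee^{-t}.
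\]
\end{theorem}

\begin{remark}[vector-valued statistics]
Taking for $\cG$ the compositions of $\varphi$ with a countable norming set of functionals, we get a tail bound for $\|\overline\Lambda(\varphi)\|$ in any separable Banach space. In a Hilbert space, if $\|\varphi(x)\|\le b$ and $\Sigma$ is the covariance of $\Lambda(\varphi)$, then with probability at least $1-\ee^{-t}$,
\[
\|\overline\Lambda(\varphi)\|\le C\Big(\sqrt{\Tr\Sigma}\,\log(2r)+\sqrt{\|\Sigma\|_{\mathrm{op}}\,t}+bt\Big).
\]
Theorem~3 of \cite{BGST} covers weighted Euclidean norms on $\RR^p$. It gives a bound of order $\sqrt{\Tr\Sigma\,(t+\log 2p)}$, for $t$ in a restricted range.
\end{remark}

\begin{remark}[scalar bounds do not suffice]\label{r:scalar}
Split $\cX$ into $m\ge2$ blocks of size $N+1$, and choose one point in each block independently. In each block, let one point have probability $1-\delta\ge\frac12$ and the others $\delta/N$. This is a projection DPP. For $\cG=\{g:\|g\|_\infty\le1\}$ we have $W(\cG)\le2\delta m$. For an i.i.d.\ sample with the same intensity, the expected supremum is of order $m$. For the Gaussian vector with the same covariance, it is of order $m\sqrt{\delta N}$, although that vector satisfies the scalar inequalities of \cite{BD,BGST} at all deviation levels. So neither those inequalities nor a comparison with i.i.d.\ points can yield Theorem~\ref{t:tal}.
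\end{remark}

\begin{remark}[$m$-DPPs]
Consider the $m$-DPP with a positive semidefinite likelihood matrix $\mathbf L$ of rank $r>m$. Choose $c>0$ so that $K=c\mathbf L(\Id+c\mathbf L)^{-1}$ has trace $m$. The $m$-DPP is the DPP with kernel $K$, conditioned on $|\cS|=m$. Under $K$, the cardinality is a sum of $r$ independent Bernoulli variables with integer mean $m$, so its mode is $m$ \cite{Dar}. The conditioning event therefore has probability at least $1/(r+1)$. Hence Theorem~\ref{t:tal} holds for the $m$-DPP with $(r+1)\ee^{-t}$ on the right, where the centering, $\sigma$ and $W$ are those of $K$.
\end{remark}

\subsection{DPPs for coresets}
Theorem~\ref{t:tal}, applied to the functions $x\mapsto f(x)/(nK(x,x))$, is a coreset guarantee for an arbitrary bounded class of queries. It remains to bound a Rademacher average, and standard tools do this. We give one general consequence.

Let $\cX$ lie in the unit ball of $\RR^d$, and let $s_1,s_2,\dots$ be independent uniform signs. We assume that there is $R>0$ such that, for all finite sequences of points $x_i,y_i\in\cX$ and reals $c_i$,
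\begin{align}
\EE\sup_{f\in\cF}\Big|\sum_is_ic_if(x_i)\Big|&\le R\Big(\sum_ic_i^2\Big)^{1/2},\tag{A.1}\label{A1}\\
\EE\sup_{f\in\cF}\Big|\sum_is_ic_i\big(f(x_i)-f(y_i)\big)\Big|&\le R\Big(\sum_ic_i^2|x_i-y_i|^2\Big)^{1/2}.\tag{A.2}\label{A2}
\end{align}
Examples~\ref{ex:linear} and~\ref{ex:network} satisfy both conditions with $R=4(1+B)^2$, in every dimension and at every width. This is checked in Section~\ref{s:proof3}.

\begin{theorem}[Coresets without a parameter count]\label{t:coreset}
Let $\cS$ be a DPP on $\cX$ with a Hermitian kernel of rank $r$, and suppose that $K(x,x)\ge\rho m/n$ for all $x$, with $\rho>0$. Denote the coordinate functions by $\pi_1,\dots,\pi_d$, and put
\[
V=\Var\big[n^{-1}L_\cS(1)\big]+\sum_{j=1}^d\Var\big[n^{-1}L_\cS(\pi_j)\big].
\]
Under \eqref{A1} and \eqref{A2}, for every $t\ge1$, with probability at least $1-\ee^{-t}$,
\[
\sup_{f\in\cF}\ \frac1n|L_\cS(f)-L(f)|\le CR\Big(\sqrt V\,\big(\log(2r)+\sqrt t\big)+\frac{t}{\rho m}\Big).
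\]
\end{theorem}

\begin{remark}
The number $V$ is the mean squared error with which the sample estimates the total mass and the barycenter of the data. It does not depend on $\cF$, and it can be computed from $K$ before sampling. By comparison, the error bound in \cite[Theorem~4]{BGST} grows like the square root of the number of parameters, requires a variance bound for every query, and holds for a restricted range of $\varepsilon$.
\end{remark}

\subsection{Application: polynomial ensembles}
Take a family of projection kernels for which $\rho$ is bounded below and $V=O(m^{-1-\delta})$, with $0<\delta\le1$. For a fixed confidence level, Theorem~\ref{t:coreset} gives the uniform error $O(R\,m^{-(1+\delta)/2}\log m)$. Up to logarithms, we obtain $\varepsilon$-additive coresets of size
\[
(R/\varepsilon)^{2/(1+\delta)}
\]
for every class that satisfies \eqref{A1} and \eqref{A2}. For the discretized multivariate orthogonal polynomial ensemble, this applies with $\delta=1/d$ in the setting of \cite[Section~3.3]{BGST}, provided the $d+1$ affine functions above satisfy the regularity conditions of \cite{BGL}. The exponent of \cite[Theorem~6]{BGST} then holds for networks of unrestricted width.

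The trigonometric analogue needs no such conditions. Embed the grid $(\mathbb Z/N\mathbb Z)^d$ in the unit sphere of $\CC^d=\RR^{2d}$ by $x\mapsto d^{-1/2}(\ee^{2\pi\ii x_j/N})_{j\le d}$. Let $K$ project onto the frequencies in $\{0,\dots,h-1\}^d$, where $h<N$. Then $m=h^d$ and $\rho=1$. Multiplication by $\ee^{2\pi\ii x_j/N}$ moves exactly $h^{d-1}$ frequencies out of the box, so the linear statistic of this function has variance $h^{d-1}$. Hence $V=m^{-1-1/d}$.

\section{Discussion}\label{s:discussion}

\subsection{Limitations}
We do not know whether the logarithms in Theorems~\ref{t:convex} and~\ref{t:tal} are necessary. Because of them, the union bound of \cite{BGST} can be sharper for a class of small linear dimension. Our constants are large and have not been optimized. The comparison is an upper bound, and it uses the Hermitian symmetry of $K$ in an essential way. Finally, our results convert small variance into uniform accuracy, but they do not create small variance. The exponent $\delta$ still depends on the kernel and on the geometry of the data.

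\subsection{Future work}
The first question is whether Theorem~\ref{t:convex} holds with a universal constant in place of $C\log(2n)$. A reverse inequality would show that the accuracy of a DPP coreset, on any class of queries, is essentially determined by the moduli $|K(x,y)|$. The dipole sum can also be defined for a strongly Rayleigh measure, with the negated covariances in place of $|K(x,y)|^2$. It is natural to ask whether the comparison extends to that setting.

\section{Appendix}\label{s:appendix}

\subsection{Outline and reduction to projections}\label{s:reduction}
Lemma~\ref{l:lift} represents the difference of two independent copies of the DPP by a family of polynomials, whose monomials are sets of dipoles. The coefficients are complex, so this is not a coupling with a random set of dipoles. Lemma~\ref{l:chain} shows that one can nevertheless chain as if it were. Lemma~\ref{l:bracket} supplies a chain whose cost is controlled by the dipole complexity. These combine into Proposition~\ref{p:main}, from which the theorems follow.

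It suffices to prove Theorems~\ref{t:convex} and~\ref{t:tal} for projections, by the standard dilation \cite{Lyons}. Given \eqref{e:kernel}, add $r$ atoms $1,\dots,r$ of unit mass to $\cX$. Let $K'$ be the projection onto the span of the orthonormal functions $\sqrt{\kappa_i}\,v_i+\sqrt{1-\kappa_i}\,\one_{\{i\}}$. Then $K'=K$ on $\cX^2$, and
\[
\sum_{i=1}^r|K'(x,i)|^2=\sum_{i=1}^r\kappa_i(1-\kappa_i)|v_i(x)|^2 .
\]
If test functions are extended by zero, the laws of $\Lambda$ and $\Delta$ are therefore unchanged. The rank is still $r$. A ground set of $n$ points now has between $2$ and $2n$ points.

\subsection{A polynomial representation}
Let $\cE$ be a finite set. Operations on vectors of $\CC^\cE$, such as $\exp$, $\log$, $\min$ and products, act coordinatewise, and $\one$ is the all-ones vector. For $a\in[0,\infty)^\cE$, let $\Poi(a)$ be the law of a vector $N$ of independent Poisson variables with means $a_e$, and put
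\[
\Psi(u)=\ip a{\ee^u-1}=\log\EE\,\ee^{\ip uN},\qquad u\in\RR^\cE .
\]

\begin{definition}
A finite family $(F_\omega)_{\omega\in\Omega}$ of polynomials on $\CC^\cE$, of degree at most one in each variable, is \emph{$a$-admissible} if
\begin{equation}\label{e:admissible}
\sum_{\omega\in\Omega}|F_\omega(z)|^2\le\exp\Big(\sum_{e\in\cE}a_e(|z_e|^2-1)\Big)\qquad\text{for all }z\in\CC^\cE .
\end{equation}
For $F_\omega\ne0$ and $\theta\in\RR^\cE$, we let $\val_\omega(\theta)$ be the minimum of $\sum_{e\in J}\theta_e$ over the sets $J\subset\cE$ such that $\prod_{e\in J}z_e$ has a nonzero coefficient in $F_\omega$.
\end{definition}

Now let $K$ be a projection on a set $\cX$ of $n\ge2$ points, and let $U=2K-\Id$ be the associated reflection. Let $\cE$ be the set of ordered pairs of distinct points, and put
\[
a_{(x,y)}=\tfrac12|U(x,y)|^2=4\lambda(\{(x,y)\}).
\]
For $z\in\CC^\cE$, let $U(z)$ be obtained from $U$ by multiplying each off-diagonal entry $U(x,y)$ by $z_{(x,y)}$. Let $\Omega$ be the set of pairs $\omega=(S,T)$ of subsets of $\cX$ with $|S|=|T|$. Define
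\[
F_\omega(z)=2^{-n/2}\det U(z)_{S,T},\qquad D_\omega(\varphi)=\sum_{x\in S}\varphi(x)-\sum_{y\in T}\varphi(y),
\]
where the empty determinant is $1$. Let $D(\varphi)=\Lambda(\varphi)-\Lambda'(\varphi)$, where $\Lambda'$ comes from an independent copy of the DPP.

\begin{lemma}\label{l:lift}
With this notation, the following hold.
\begin{enumerate}
\item[(i)] The family $(F_\omega)$ is $a$-admissible.
\item[(ii)] If $\prod_{e\in J}z_e$ appears in $F_\omega$, then $\sum_{e\in J}\nabla\varphi(e)=D_\omega(\varphi)$ for every $\varphi$.
\item[(iii)] The numbers $|F_\omega(\one)|^2$ form a probability distribution on $\Omega$. Under it, the linear functional $D_\omega$ has the same law as $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, any two $n\times n$ matrices satisfy
\begin{equation}\label{e:CB}
\sum_{(S,T)\in\Omega}\det A_{S,T}\,\det A'_{T,S}=\det(\Id+AA').
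\end{equation}
Apply this to $U(z)$ and $U(z)^*$, and use $x\le\ee^{x-1}$ on eigenvalues:
\[
\sum_\omega|F_\omega(z)|^2=\det\frac{\Id+U(z)U(z)^*}2\le\exp\frac{\|U(z)\|_\HS^2-n}2 .
\]
Since $\|U\|_\HS^2=n$, this is (i).

A monomial of $F_\omega$ comes from a bijection $\tau:S\to T$, with $J=\{(x,\tau(x)):\tau(x)\ne x\}$. This gives (ii).

For (iii), let $\varphi$ be real and let $M$ be the diagonal matrix with entries $\ee^{\varphi(x)}$. By \eqref{e:CB},
\[
\sum_\omega|F_\omega(\one)|^2\ee^{D_\omega(\varphi)}=\det\frac{\Id+MUM^{-1}U}2=\det M\cdot\det\frac{M^{-1}+UM^{-1}U}2 .
\]
The last matrix equals $KM^{-1}K+K^\perp M^{-1}K^\perp$, where $K^\perp=\Id-K$. Write $\det_K$ for the determinant of the compression to the range of $K$. Jacobi's identity for complementary minors, in an orthonormal basis adapted to $K$, gives $\det M\cdot\det_{K^\perp}(M^{-1})=\det_K(M)$. The sum is therefore $\det_K(M)\det_K(M^{-1})$. Finally,
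\[
{\det}_K(M)=\det(\Id+K(M-\Id))=\EE\,\ee^{\Lambda(\varphi)} .
\]
So the sum equals $\EE\,\ee^{D(\varphi)}$ for every $\varphi$, which proves (iii).
\end{proof}

The determinant in the proof of (iii) has the form of the Levitov--Lesovik counting formula \cite{LL}, with $U$ as the scattering matrix.

The next three subsections prove the following statement about an arbitrary admissible family. Terms with $F_\omega(\one)=0$ are omitted from the sum.

\begin{proposition}\label{p:main}
Let $(F_\omega)_{\omega\in\Omega}$ be $a$-admissible, and let $k\ge1$ be an integer with
\[
2^k\ge\max\Big(|\cE|,\ \sum_ea_e,\ \log|\Omega|\Big).
\]
Let $\Theta\subset\RR^\cE$ be a finite nonempty set with $\ip a\theta=0$ for all $\theta\in\Theta$. With $N\sim\Poi(a)$, put
\[
W_a=\EE\max_{\theta\in\Theta}\ip\theta N,\qquad
\mathcal Z=\log\sum_{\omega}|F_\omega(\one)|^2\exp\Big(\max_{\theta\in\Theta}\val_\omega(\theta)\Big).
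\]
Then
\begin{equation}\label{e:mainA}
\mathcal Z\le40kW_a+20+\frac1{4k}\max_{\theta\in\Theta}\Psi(4k\theta).
\end{equation}
If moreover $\|\theta\|_\infty\le\frac12$ for all $\theta\in\Theta$, then
\begin{equation}\label{e:mainB}
\mathcal Z\le40kW_a+20+4\max_{\theta\in\Theta}\ip a{\theta^2}.
\end{equation}
\end{proposition}

For the family of Lemma~\ref{l:lift} we have $|\cE|\le n^2$, $\sum_ea_e\le n/2$ and $|\Omega|\le4^n$. We may thus take
\begin{equation}\label{e:k}
k=\lceil2\log_2n\rceil .
\end{equation}

\subsection{Chaining through the three lines theorem}
We write $I(\cdot\,;\cdot)$ for mutual information. For a random vector whose log-Laplace transform is at most $\Psi$, the next inequality would be an instance of chaining with mutual information \cite{AAV}. The point is that it remains true for admissible polynomials.

\begin{lemma}\label{l:chain}
Let $(F_\omega)$ be $a$-admissible. Let $\omega$ be random, with a law $\nu$ supported where $F_\omega(\one)\ne0$, and put
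\[
\mathcal H=\EE\log\frac{\nu(\omega)}{|F_\omega(\one)|^2}.
\]
On the same probability space, let $O_0,\dots,O_k$ be discrete random variables and $u_0,\dots,u_k$ bounded random vectors in $\RR^\cE$. Assume that $(u_0,\dots,u_j)$ is a function of $O_j$ for each $j$. If $\alpha_0,\dots,\alpha_k>0$ are constants with sum at most $1$, then
\[
\EE\val_\omega\Big(\sum_{j=0}^k\alpha_ju_j\Big)\le\mathcal H+\sum_{j=0}^k\alpha_j\big(\EE\Psi(u_j)+I(\omega;O_j)\big).
\]
\end{lemma}

\begin{proof}
We use Hirschman's form of the three lines theorem \cite{Hir}. For each $s\in(0,1)$ there are probability measures $P_s^0,P_s^1$ on $\RR$ such that every entire function $h$ that is bounded on the strip $0\le\operatorname{Re}w\le1$ satisfies
\begin{equation}\label{e:three}
\log|h(s)|\le(1-s)\int\log|h(\ii\tau)|\,P^0_s(\de\tau)+s\int\log|h(1+\ii\tau)|\,P_s^1(\de\tau).
\end{equation}
The two measures are the normalized parts of harmonic measure on the two boundary lines.

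\emph{Step 1: a pathwise inequality.} Fix $\omega$ and $u_0,\dots,u_k$, and let $v=\sum_{j\le k}\alpha_ju_j$. Define
\[
G_\omega(\zeta)=\log|F_\omega(\ee^{\zeta/2})|^2,\qquad\zeta\in\CC^\cE .
\]
Fix $\varepsilon>0$, and set $\alpha_{k+1}=\varepsilon$ and $u_{k+1}=-v/\varepsilon$. By the triangle inequality on the monomials of $F_\omega$, there is a constant $B_\omega$, depending only on $F_\omega$, such that
\begin{equation}\label{e:far}
G_\omega(u_{k+1}+\ii y)\le B_\omega-\val_\omega(v)/\varepsilon\qquad\text{for all }y\in\RR^\cE .
\end{equation}
Put
\[
\Gamma_j=\sum_{l=j}^{k+1}\alpha_l,\qquad c_j=-\frac1{\Gamma_j}\sum_{l<j}\alpha_lu_l\qquad(0\le j\le k+1),
\]
and, for $j\le k$, put $s_j=\alpha_j/\Gamma_j$ and $d_j=u_j-c_{j+1}$. Then
\[
c_0=0,\qquad c_{k+1}=u_{k+1},\qquad c_j=c_{j+1}+s_jd_j .
\]
Let $\tau_j^0\sim P^0_{s_j}$ and $\tau^1_j\sim P^1_{s_j}$ be independent of each other and of everything else. Their laws depend only on the weights. Write $\EE_\tau$ for the expectation over them, and set
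\[
y_j=\sum_{l<j}\tau_l^0d_l,\qquad\zeta_j=u_j+\ii(y_j+\tau_j^1d_j).
\]
The function $h(w)=F_\omega\big(\exp\frac12(c_{j+1}+\ii y_j+wd_j)\big)$ is entire, and it is bounded on the strip because $d_j$ is real. So \eqref{e:three} gives
\[
\Gamma_j\,\EE_\tau G_\omega(c_j+\ii y_j)\le\alpha_j\,\EE_\tau G_\omega(\zeta_j)+\Gamma_{j+1}\,\EE_\tau G_\omega(c_{j+1}+\ii y_{j+1}).
\]
We iterate this for $j=0,\dots,k$ and bound the last term by \eqref{e:far}. The result is
\begin{equation}\label{e:pathwise}
\val_\omega(v)\le\sum_{j=0}^k\alpha_j\,\EE_\tau\big[G_\omega(\zeta_j)-G_\omega(0)\big]+\varepsilon\big(B_\omega-G_\omega(0)\big).
\end{equation}

\emph{Step 2: averaging.} The vectors $d_0,\dots,d_j$ involve only $u_0,\dots,u_j$. Hence, for fixed values of the $\tau$ variables, $\zeta_j$ is a function of $O_j$, with real part $u_j$. Consider
\[
Q(\omega,O_j)=G_\omega(\zeta_j)-\Psi(u_j)-\log\nu(\omega).
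\]
By \eqref{e:admissible}, $\ee^Q$ has expectation at most $1$ under the product of the laws of $\omega$ and $O_j$. The Gibbs variational inequality then gives $\EE Q\le I(\omega;O_j)$ under the joint law. In other words,
\[
\EE\big[G_\omega(\zeta_j)-G_\omega(0)\big]\le\mathcal H+\EE\Psi(u_j)+I(\omega;O_j).
\]
Since $u_j$ is bounded, $G_\omega(\zeta_j)$ is bounded above, and we may exchange $\EE$ with $\EE_\tau$. Take expectations in \eqref{e:pathwise} and let $\varepsilon\to0$. It remains to note that $\mathcal H\ge0$, because $\sum_\omega|F_\omega(\one)|^2\le1$, so that $\mathcal H\sum_{j\le k}\alpha_j\le\mathcal H$.
\end{proof}

\subsection{Brackets from a Poisson observation}
We build the chain by observing the maximizer through Poisson noise. Lower bounds on suprema by couplings and posterior estimates are used in recent proofs of the majorizing measure and Bernoulli theorems \cite{Liu,Zad,LZ}. Our coupling is the entropic optimal transport plan \cite{Leo}. Our estimate is a soft upper envelope, which plays the role of a bracket in Ossiander's chaining \cite{Oss}.

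\begin{lemma}\label{l:bracket}
Let $\omega$ take finitely many values, let $\eta=\eta(\omega)\in\RR^\cE$, and let $t>0$ and $c\in[0,\infty)^\cE$. There is a coupling of $\omega$ with $N\sim\Poi(c)$ such that, with
\[
\beta=\frac1t\log\EE[\ee^{t\eta}\mid N],\qquad\xi=t(\eta-\beta),
\]
we have
\[
I(\omega;N)\le t\,\EE\ip\eta{N-c}=\EE\ip c{(\ee^\xi-1)\xi}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $\omega$. For a real function $A$ on the support of $\nu$, define
\[
Z_A(N)=\sum_\omega\nu(\omega)\,\ee^{t\ip{\eta(\omega)}N-A(\omega)},\qquad
\mathcal J(A)=\EE_{N\sim\Poi(c)}\log Z_A(N)+\sum_\omega\nu(\omega)A(\omega).
\]
The function $\mathcal J$ is smooth, and adding a constant to $A$ does not change it. Keeping in $Z_A$ only a term where $A$ is smallest, we see that $\mathcal J(A)-(\min\nu)(\max A-\min A)$ is bounded below. Hence $\mathcal J$ has a minimizer $A$. Put
\[
\ell(\omega,N)=\ee^{t\ip{\eta(\omega)}N-A(\omega)}/Z_A(N).
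\]
This function has mean one in $\omega\sim\nu$ by definition. It has mean one in $N\sim\Poi(c)$ because $\nabla\mathcal J(A)=0$. It is therefore the density of a coupling with respect to $\nu\otimes\Poi(c)$. Under this coupling,
\[
I(\omega;N)=\EE\log\ell=t\,\EE\ip\eta N-\mathcal J(A).
\]
Jensen's inequality gives $\mathcal J(A)\ge t\ip{\EE\eta}c$, which proves the inequality of the lemma.

For the identity, let $\one_e$ be the $e$-th coordinate vector. We have
\[
Z_A(N+\one_e)/Z_A(N)=\EE[\ee^{t\eta_e}\mid N],\qquad\text{so}\qquad\ell(\omega,N+\one_e)=\ell(\omega,N)\,\ee^{\xi_e}.
\]
The Poisson identity $\EE[N_eh(N)]=c_e\EE h(N+\one_e)$, applied to $h=\ell(\omega,\cdot)$, gives $\EE[\eta_eN_e]=c_e\EE[\eta_e\ee^{\xi_e}]$. Also $\EE[\beta_e(\ee^{\xi_e}-1)]=0$, because $\EE[\ee^{\xi_e}\mid N]=1$. Together these give
\[
t\,\EE[\eta_e(N_e-c_e)]=c_e\,\EE[(\ee^{\xi_e}-1)\xi_e],
\]
and we sum over $e$.
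\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}
We may assume that some $F_\omega(\one)$ is nonzero. Let $\theta(\omega)\in\Theta$ maximize $\val_\omega$. Let $\omega$ be random, with law proportional to $|F_\omega(\one)|^2\exp(\val_\omega(\theta(\omega)))$, and write $\theta=\theta(\omega)$. With $\mathcal H$ as in Lemma~\ref{l:chain},
\begin{equation}\label{e:gibbs}
\mathcal Z=\EE\val_\omega(\theta)-\mathcal H .
\end{equation}

\emph{Step 1: successive brackets.} Put $t_j=4k\,2^j$ and $\eta_0=\theta$, and let $O_{-1}$ be constant. For $j=0,\dots,k-1$ we proceed as follows. Given $O_{j-1}$, the vector $\eta_j$ is a function of $\omega$. Apply Lemma~\ref{l:bracket} to the conditional law of $\omega$, with $\eta=\eta_j$, $t=t_j$ and $c=a/k$. This produces a Poisson vector $N_j$. Set $O_j=(N_0,\dots,N_j)$ and
\[
\beta_j=\frac1{t_j}\log\EE[\ee^{t_j\eta_j}\mid O_j],\qquad\xi_j=t_j(\eta_j-\beta_j),\qquad\eta_{j+1}=\min\Big(\eta_j,\ \beta_j+\frac k{t_j}\Big).
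\]
By induction, $\|\eta_j\|_\infty$ and $\|\beta_j\|_\infty$ are at most $\max_{\theta'\in\Theta}\|\theta'\|_\infty$. Each $N_j$ has law $\Poi(a/k)$ given $O_{j-1}$, so $N=\sum_jN_j$ has law $\Poi(a)$.

Let $\gamma_j=\EE\ip{\eta_j}{N_j-a/k}$. By Lemma~\ref{l:bracket} and the chain rule for mutual information, $\gamma_j\ge0$ and
\begin{equation}\label{e:gains}
\EE\ip a{(\ee^{\xi_j}-1)\xi_j}=kt_j\gamma_j,\qquad I(\omega;O_j)\le\sum_{l\le j}t_l\gamma_l .
\end{equation}

The truncations cost very little. Coordinatewise, $\EE\,\ee^{\xi_j}=1$, so
\[
\EE(\eta_j-\eta_{j+1})=\EE(\xi_j-k)_+/t_j\le\ee^{-k}/t_j .
\]
Summing over $j$, we get for every $e$ and $j$
\begin{equation}\label{e:trunc}
(\theta-\eta_j)_e\ge0,\qquad\EE(\theta-\eta_j)_e\le\frac{\ee^{-k}}{2k}.
\end{equation}
Since $N_j\ge0$ and $\ip a\theta=0$, we have $\gamma_j\le\EE\ip\theta{N_j}+k^{-1}\EE\ip a{\theta-\eta_j}$. Therefore
\begin{equation}\label{e:total}
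\gamma:=\sum_{j=0}^{k-1}\gamma_j\le\EE\ip\theta N+\frac1{2k}\le W_a+\frac1{2k}.
\end{equation}

\emph{Step 2: the size of the brackets.} Let $h(x)=\min(x^2,|x|)$. It is nondecreasing in $|x|$, and it satisfies
\begin{gather*}
h(x)\le2x(\ee^x-1),\qquad h(x+y)\le4h(x)+4h(y),\\
h(sx)\le s\,h(x)\ \text{ for }0\le s\le1,\qquad\ee^x-1\le x+h(x)\ \text{ for }x\le1 .
\end{gather*}
Since $\EE\,\ee^{\xi_j}=1$, Jensen's inequality gives $\EE[\xi_j\ee^{\xi_j}]\ge0$ and $\EE\xi_j\le0$ coordinatewise. By \eqref{e:gains}, it follows that $0\le-\EE\ip a{\xi_j}\le kt_j\gamma_j$. Now $\beta_j=\eta_j-\xi_j/t_j$, and $\ip a{\eta_j}\le0$ with equality for $j=0$. Together with \eqref{e:gains}, this gives
\begin{equation}\label{e:sizes}
\EE\ip a{h(\xi_j)}\le2kt_j\gamma_j,\qquad\EE\ip a{\beta_j}\le k\gamma_j,\qquad\EE\ip a{\beta_0}\ge0 .
\end{equation}

\emph{Step 3: the chain.} Put $\alpha_j=2^{-j-1}=2k/t_j$ for $0\le j<k$, and $\alpha_k=1/t_{k-1}=2^{-k}/(2k)$. These weights have sum at most $1$. Put $O_k=(\omega,O_{k-1})$ and
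\[
u_0=2\beta_0,\qquad u_j=\frac{\beta_j-\beta_{j-1}}{\alpha_j}\quad(0<j<k),\qquad u_k=\xi_{k-1}.
\]
Then $\sum_j\alpha_ju_j=\eta_{k-1}$, and the hypotheses of Lemma~\ref{l:chain} hold. We bound the terms that it produces.

Let $0<j<k$. We have $\eta_j\le\beta_{j-1}+k/t_{j-1}=\beta_{j-1}+\alpha_j$, and the right side is a function of $O_j$. Hence $\beta_j\le\beta_{j-1}+\alpha_j$, that is, $u_j\le1$. Moreover
\[
ku_j=t_{j-1}(\eta_j-\beta_{j-1})-t_{j-1}(\eta_j-\beta_j)=\min(\xi_{j-1},k)-\tfrac12\xi_j ,
\]
so $h(u_j)\le\frac4k\big(h(\xi_{j-1})+h(\xi_j)\big)$. By \eqref{e:sizes},
\[
\alpha_j\EE\Psi(u_j)\le\alpha_j\EE\ip a{u_j+h(u_j)}\le\EE\ip a{\beta_j-\beta_{j-1}}+8k\gamma_{j-1}+16k\gamma_j .
\]
The first term telescopes. Using \eqref{e:sizes} again, and then \eqref{e:gains}, we find
\[
\sum_{0<j<k}\alpha_j\EE\Psi(u_j)\le25k\gamma,\qquad
\sum_{0\le j<k}\alpha_jI(\omega;O_j)\le2k\sum_l\gamma_l\sum_{j\ge l}2^{l-j}\le4k\gamma .
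\]
For the last link, $\EE\Psi(u_k)=0$ and $\alpha_kI(\omega;O_k)\le\alpha_k\log|\Omega|\le1/(2k)$. Finally, every monomial corresponds to a subset of $\cE$, so \eqref{e:trunc} gives
\[
\EE\val_\omega(\theta)\le\EE\val_\omega(\eta_{k-1})+\sum_e\EE(\theta-\eta_{k-1})_e\le\EE\val_\omega(\eta_{k-1})+\frac1{2k}.
\]
Combining these bounds with Lemma~\ref{l:chain} and \eqref{e:gibbs}, we obtain
\begin{equation}\label{e:almost}
\mathcal Z\le\tfrac12\EE\Psi(2\beta_0)+29k\gamma+1 .
\end{equation}

\emph{Step 4: the first link.} The function $\Psi$ is convex and vanishes at $0$, and $t_0=4k\ge2$. Hence
\[
\tfrac12\EE\Psi(2\beta_0)\le\frac1{t_0}\EE\Psi(t_0\beta_0)=\frac1{t_0}\EE\Psi(t_0\theta),
\]
where the equality comes from the definition of $\beta_0$. With \eqref{e:total} and \eqref{e:almost}, this proves \eqref{e:mainA}.

Now suppose that $\|\cdot\|_\infty\le\frac12$ on $\Theta$. Then $|2\beta_0|\le1$ and $|\xi_0/t_0|\le1$ coordinatewise, so
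\[
\beta_0^2\le2\theta^2+2(\xi_0/t_0)^2\le2\theta^2+2h(\xi_0)/t_0 .
\]
By \eqref{e:sizes},
\[
\tfrac12\EE\Psi(2\beta_0)\le\EE\ip a{\beta_0+2\beta_0^2}\le9k\gamma_0+4\,\EE\ip a{\theta^2}.
\]
With \eqref{e:total} and \eqref{e:almost}, this proves \eqref{e:mainB}.\qed

\subsection{Proof of Theorem~\ref{t:convex}}
We may assume that $K$ is a projection on $n\ge2$ points. We use the notation of Lemma~\ref{l:lift}, with $k$ given by \eqref{e:k}. Fix $\varphi$, write $D=D(\varphi)$ and $D_\omega=D_\omega(\varphi)$, and let
\[
Y=\sum_{e\in\cE}N_e\nabla\varphi(e),\qquad N\sim\Poi(a).
\]
Thus $Y$ is distributed as a sum of four independent copies of $\Delta(\varphi)$. We will show that every seminorm on $\RR^p$ satisfies
\begin{equation}\label{e:tail}
\PP(\|D\|>192k)\le C_1\,\PP(\|Y\|>1),\qquad C_1=8\ee^{20}+18 .
\end{equation}

\emph{Step 1: \eqref{e:tail} implies the theorem.} This is the usual passage from tails to convex functions; compare \cite{KW}. By Jensen's inequality, $\EE\Phi(\overline\Lambda(\varphi))\le\EE\Phi(D)$. It is thus enough to prove that
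\[
\EE\Phi\big(D/(192k)\big)\le\EE\Phi\big(4C_1\Delta(\varphi)\big)
\]
for all convex $\Phi$. Both random vectors are symmetric, so we may assume that $\Phi$ is even and $\Phi(0)=0$. Then $\Phi\ge0$, and for each $s>0$ the set $\{\Phi\le s\}$ is the unit ball of a seminorm. Integrating \eqref{e:tail} over $s$ and using convexity twice, we get
\[
\EE\Phi\big(D/(192k)\big)\le C_1\EE\Phi(Y)\le\EE\Phi(C_1Y)\le\EE\Phi\big(4C_1\Delta(\varphi)\big).
\]

\emph{Step 2: small and large dipoles.} To prove \eqref{e:tail}, it suffices to show that $\PP(\|D\|>192k)\le C_1\delta$ whenever $\PP(\|Y\|>1)\le\delta$ and $0<\delta\le1/100$. Let
\[
\cE_1=\{e:\|\nabla\varphi(e)\|\le1\},\qquad\cE_2=\cE\setminus\cE_1 .
\]
Both sets are stable under reversal of pairs. View $Y$ as the value at time $1$ of a compound Poisson process, and let $(Y'_s)_{s\ge0}$ collect its jumps from $\cE_1$. Given the jump times and the unordered pairs, the orientations are independent uniform signs. List the jumps from $\cE_1$ first, in order of time. L\'evy's inequalities \cite[Proposition~2.3]{LT}, for the largest term and for the largest partial sum, give
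\[
1-\exp\Big(-\sum_{e\in\cE_2}a_e\Big)\le2\delta,\qquad\PP\Big(\sup_{s\le1}\|Y'_s\|>1\Big)\le2\delta .
\]
The first bound implies $\sum_{e\in\cE_2}a_e\le3\delta$.

Put $q=\log(1/(2\delta))>3$. The jumps of $Y'$ have seminorm at most $1$. Restarting the process each time it has moved by more than $1$, we get $\PP(\|Y_1'\|>2j)\le\ee^{-qj}$ for all integers $j\ge0$. Hence
\begin{equation}\label{e:expmoment}
\EE\,\ee^{q\|Y'_1\|/4}\le\sum_{j\ge0}\ee^{q(j+1)/2}\ee^{-qj}\le\ee^q,\qquad\EE\|Y_1'\|\le4,
\end{equation}
where the second bound follows from the first by Jensen's inequality.

\emph{Step 3: removing the large dipoles.} Let $F'_\omega$ be the polynomial on $\CC^{\cE_1}$ obtained from $F_\omega$ by setting $z_e=0$ for $e\in\cE_2$. This family is admissible for the restriction of $a$ to $\cE_1$.

Evaluate $(F_\omega)_{\omega\in\Omega}$ at the point with $z_e=1$ on $\cE_1$ and $z_e=w$ on $\cE_2$. The result is a polynomial $\sum_jP_jw^j$ with coefficients $P_j\in\CC^\Omega$. By \eqref{e:admissible} and Parseval's identity on the circle $|w|^2=1/(3\delta)$, we have $\sum_j|P_j|^2(3\delta)^{-j}\le\ee$. The Cauchy--Schwarz inequality then gives
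\begin{equation}\label{e:remove}
\sum_\omega|F_\omega(\one)-F'_\omega(\one)|^2=\Big|\sum_{j\ge1}P_j\Big|^2\le\ee\sum_{j\ge1}(3\delta)^j\le9\delta .
\end{equation}

\emph{Step 4: conclusion.} For each $\omega$, choose a linear functional $\ell_\omega$ with $|\ell_\omega|\le\|\cdot\|$ and $\ell_\omega(D_\omega)=\|D_\omega\|$. Let $\tau=q/(16k)$, and let $\Theta$ consist of the restrictions to $\cE_1$ of the functions $\tau\,\ell_\omega\circ\nabla\varphi$. These functions are antisymmetric, so $\ip a\theta=0$ on $\Theta$.

We apply \eqref{e:mainA} to the family $(F'_\omega)$. By Lemma~\ref{l:lift}(ii), $\max_\Theta\val_\omega=\tau\|D_\omega\|$. By \eqref{e:expmoment}, $W_a\le4\tau$ and $\Psi(4k\theta)\le q$ on $\Theta$. Hence
\[
\sum_\omega|F'_\omega(\one)|^2\,\ee^{\tau\|D_\omega\|}\le\ee^{11q+20}.
\]
Since $192k\tau=12q$, the sum of $|F'_\omega(\one)|^2$ over those $\omega$ with $\|D_\omega\|>192k$ is at most $\ee^{20-q}=2\ee^{20}\delta$. By Lemma~\ref{l:lift}(iii) and \eqref{e:remove},
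\[
\PP(\|D\|>192k)\le2\cdot2\ee^{20}\delta+2\cdot9\delta\le C_1\delta .
\]
This proves \eqref{e:tail}.\qed

\subsection{Proof of Theorem~\ref{t:tal}}
We may assume that $K$ is a projection, that $b=1$, and, by monotone convergence, that $\cG$ is finite. Write $W=W(\cG)$ and $\|D\|=\max_{g\in\cG}|D(g)|$.

\emph{Step 1: a finite ground set.} Suppose that $|\cX|=n\ge2$. For $0<\tau\le\frac14$, let $\Theta=\{\pm\tau\nabla g:g\in\cG\}$. Since $a=4\lambda$ on $\cE$, we have $W_a\le4\tau W$, and \eqref{e:variance} gives $\ip a{\theta^2}\le4\tau^2\sigma^2$. By Lemma~\ref{l:lift} and \eqref{e:mainB},
\[
\log\EE\,\ee^{\tau\|D\|}\le160k\tau W+16\tau^2\sigma^2+20 .
\]
Markov's inequality with $\tau=\min(\frac14,\sqrt t/\sigma)$ yields
\begin{equation}\label{e:finite}
\PP\big(\|D\|>C(W\log n+\sigma\sqrt t+t)\big)\le\ee^{-t},\qquad t\ge1 .
\end{equation}

\emph{Step 2: a ground set of polynomial size.} In the general case we use intermediate sampling, as in \cite{Der}. Let $v(x)=(v_1(x),\dots,v_r(x))$ and $M=400r^7$. Draw a pool of i.i.d.\ points $x_1,\dots,x_M$ from the probability measure $\pi=|v|^2\mu/r$. Let $A$ be the $M\times r$ matrix with rows $\sqrt{r/M}\,v(x_i)/|v(x_i)|$, and let $Q=A^*A$. Then $\EE Q=\Id$. Also $\Tr Q=r$, so $\det Q\le1$.

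When $Q$ is invertible, $\widehat K=AQ^{-1}A^*$ is a projection kernel on $\{1,\dots,M\}$. Its DPP gives a set $S$ of size $r$ the probability $|\det A_S|^2/\det Q\ge|\det A_S|^2$. We regard each $g\in\cG$ as the function $i\mapsto g(x_i)$, and use hats for quantities attached to $\widehat K$.

Let $S,S'$ be disjoint sets of $r$ indices, let $\cS,\cS'$ be independent copies of the original DPP, and let $H\ge0$ be a function of two configurations. The joint density of a projection DPP gives
\[
\EE\big[|\det A_S|^2|\det A_{S'}|^2H(x_S,x_{S'})\big]=\frac{(r!)^2}{M^{2r}}\,\EE H(\cS,\cS').
\]
The number of such pairs $(S,S')$ is $M(M-1)\cdots(M-2r+1)/(r!)^2$, which is at least $M^{2r}/(2(r!)^2)$. For every pool, the weights $|\det A_S|^2|\det A_{S'}|^2$ have sum at most $(\det Q)^2\le1$. So, for any event $\mathcal A$ that depends only on the pool and on which $Q$ is invertible,
\begin{equation}\label{e:pool}
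\PP(\|D\|>s)\le2\,\EE\big[\one_{\mathcal A}\,\widehat\PP(\|\widehat D\|>s)\big]+2\,\PP(\mathcal A^c).
\end{equation}

\emph{Step 3: the dipoles of the pool.} For a finite collection $\Pi$ of pairs, let
\[
H_1(\Pi)=\max_{g\in\cG}\Big|\sum_\Pi\nabla g\Big|,\qquad H_2(\Pi)=\max_{g\in\cG}\sum_\Pi(\nabla g)^2 .
\]
For the original dipole process, $\EE H_1(\Pi)=W$. The difference of two independent copies of $\Pi$ is a Poisson process of intensity $2\lambda$ carrying independent signs. The map $x\mapsto x^2$ is $4$-Lipschitz on $[-2,2]$. Symmetrization and the contraction principle \cite[Theorem~4.12]{LT} therefore give
\[
\EE H_2(\Pi)\le\sigma^2+16W .
\]

Let $\chi(x,y)=|K(x,y)|^2/(|v(x)|^2|v(y)|^2)\le1$. One can generate $\Pi$ by proposing $N\sim\Poi(r^2/2)$ i.i.d.\ pairs from $\pi\otimes\pi$ and keeping each with probability $\chi$. Generate $\widetilde\Pi$ in the same way, but with each proposed point chosen uniformly from the pool. Given the pool, $\widetilde\Pi$ is a Poisson process on pairs of indices with intensity $\frac12|\widetilde K_{ij}|^2$, where $\widetilde K=AA^*$. For $l=1,2$, let $\widetilde H_l$ be the conditional expectation of $H_l(\widetilde\Pi)$ given the pool.

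Given $N$, the $2N$ proposed indices are distinct except with probability at most $2N^2/M$. When they are distinct, the pairs of points in $\widetilde\Pi$ have the conditional law of $\Pi$ given $N$. Since $0\le H_l\le4N$,
\[
\EE\widetilde H_l\le\EE H_l(\Pi)+\frac{8\,\EE N^3}M\le\EE H_l(\Pi)+\frac1{4r}.
\]
The matrix $Q$ is a sum of $M$ i.i.d.\ matrices of Hilbert--Schmidt norm $r/M$, so
\[
\EE\|Q-\Id\|_\HS\le\frac r{\sqrt M}\le\frac1{4r}.
\]
A given index belongs on average to at most $r^2/M$ proposed pairs. Changing one point of the pool thus changes each of $\widetilde H_1$, $\widetilde H_2$ and $\|Q-\Id\|_\HS$ by at most $4r^2/M$. Let $\mathcal A$ be the event that
\[
\|Q-\Id\|_\HS\le\frac1{2r},\qquad\widetilde H_1\le W+\frac1{2r},\qquad\widetilde H_2\le\sigma^2+16W+\frac1{2r}.
\]
The bounded differences inequality \cite{McD} gives $\PP(\mathcal A^c)\le3\exp(-M/(128r^6))\le\ee^{-r}$.

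On $\mathcal A$, the matrix $Q$ is invertible, and the polar decomposition of $A$ shows that $\|\widehat K-\widetilde K\|_\HS=\|Q-\Id\|_\HS$. We also have
\[
\tfrac12|\widehat K_{ij}|^2\le|\widetilde K_{ij}|^2+|\widehat K_{ij}-\widetilde K_{ij}|^2 .
\]
As a function of the symmetric intensity, the expected supremum of a dipole sum is monotone, by Jensen's inequality, and subadditive. Hence, on $\mathcal A$,
\[
\widehat W\le2\widetilde H_1+\frac1{2r^2}\le2W+\frac2r,\qquad
\max_{g\in\cG}\widehat{\Var}\,\widehat\Lambda(g)\le2\widetilde H_2+\frac1{r^2}\le2\sigma^2+32W+2 .
\]

\emph{Step 4: conclusion.} Apply \eqref{e:finite} to $\widehat K$ and insert the result in \eqref{e:pool}. Using $\log M\le C\log(2r)$ and $2\sqrt{Wt}\le W+t$, we get
\[
\PP\big(\|D\|>C(W\log(2r)+\sigma\sqrt t+t)\big)\le2\ee^{-t}+2\ee^{-r}\le4\ee^{-t},\qquad1\le t\le r .
\]
For $t>r$ the left side vanishes once $C\ge2$, because $\|D\|\le2r$.

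For each $g$, Chebyshev's inequality gives $|\Lambda'(g)-\EE\Lambda'(g)|\le2\sigma$ with probability at least $3/4$. Apply this, given $\cS$, to a function $g$ that maximizes $|\overline\Lambda(g)|$. It follows that
\[
\PP\Big(\max_{g\in\cG}|\overline\Lambda(g)|>s+2\sigma\Big)\le\tfrac43\,\PP(\|D\|>s).
\]
We conclude by replacing $t$ with $3t$, since $\frac{16}3\ee^{-3t}\le\ee^{-t}$ for $t\ge1$.\qed

\subsection{Proof of Theorem~\ref{t:coreset}}\label{s:proof3}
Put $q(x)=1/(nK(x,x))\le1/(\rho m)$ and $\cG=\{qf:f\in\cF\}$. Then $n^{-1}(L_\cS(f)-L(f))=\overline\Lambda(qf)$. As $\cX$ is finite, we may assume that $\cF$ is countable. Set $q(\partial)=0$. When evaluating queries or coordinates at $\partial$, identify it with an arbitrary fixed data point. For all pairs $(x,y)$,
\begin{align}
\nabla(qf)(x,y)&=q(x)\big(f(x)-f(y)\big)+\nabla q(x,y)\,f(y),\label{e:leibniz}\\
q(x)(x-y)&=\big(q(x)x-q(y)y\big)-\nabla q(x,y)\,y.\notag
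\end{align}
By \eqref{e:variance}, the second identity and $|y|\le1$,
\begin{equation}\label{e:energies}
\int(\nabla q)^2\,\de\lambda\le V,\qquad\int q(x)^2|x-y|^2\,\lambda(\de x,\de y)\le2V .
\end{equation}
Insert independent signs in $\Delta(qf)$, condition on $\Pi$, and apply \eqref{A2} and \eqref{A1} to the two terms of \eqref{e:leibniz}. By Jensen's inequality and \eqref{e:energies}, $W(\cG)\le3R\sqrt V$.

Applied to a single term, \eqref{A1} and \eqref{A2} say that each $f\in\cF$ is bounded by $R$ and is $R$-Lipschitz on $\cX$. So we may take $b=R/(\rho m)$. By \eqref{e:leibniz} and \eqref{e:energies}, we may also take $\sigma=3R\sqrt V$. Theorem~\ref{t:tal} now gives the result.\qed

\begin{proof}[Verification of \eqref{A1} and \eqref{A2} for Examples~\ref{ex:linear} and~\ref{ex:network}]
Both conditions pass to absolutely convex hulls, so it is enough to treat Example~\ref{ex:linear}. The contraction principle, applied to $\psi-\psi(0)$, gives \eqref{A1} with constant $1+2B$.

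For \eqref{A2}, put $c_i'=c_i|x_i-y_i|$ and $z_i(u)=y_i+u(x_i-y_i)$. Let $e_i$ be a unit vector with $x_i-y_i=|x_i-y_i|\,e_i$. Then
\[
c_i\big(\psi(\ip w{x_i})-\psi(\ip w{y_i})\big)=\int_0^1c_i'\,\psi'\big(\ip w{z_i(u)}\big)\,\ip w{e_i}\,\de u .
\]
The map $(\alpha,\beta)\mapsto\psi'(\alpha)\beta$ is $(1+B)$-Lipschitz on $\RR\times[-B,B]$. Let $(s_i')$ be a second sequence of independent signs. For each $u$, Maurer's vector contraction inequality \cite{Mau} gives
\begin{align*}
\EE\sup_{|w|\le B}\sum_is_ic_i'\,\psi'\big(\ip w{z_i(u)}\big)\ip w{e_i}
&\le\sqrt2\,(1+B)\,B\;\EE\Big|\sum_ic_i'\big(s_iz_i(u)+s_i'e_i\big)\Big|\\
&\le2B(1+B)\Big(\sum_ic_i'^2\Big)^{1/2}.
\end{align*}
The sum on the left vanishes at $w=0$, so inserting an absolute value costs at most a factor $2$. Integrating over $u$ proves \eqref{A2} with constant $4B(1+B)$.
\end{proof}

\end{document}
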